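\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Cutoff for Non-Reversible Parallel Tempering:\\ a Phase Transition in the Communication Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel tempering (PT) is usually assessed by following one of its $N+1$ replicas. We ask how long non-reversible PT takes to equilibrate all of them, together with the permutation that assigns annealing parameters to machines. For targets with exchangeable modes and ideal exploration within modes, we prove total variation cutoff after $N\log N/\kappa$ scans, for every smooth schedule, and we identify $\kappa$. For the equi-rejection schedule, $\kappa$ is an explicit function of the communication barrier $\Lambda$ and has a phase transition. In the case of the permutation, which requires only efficient local exploration, the transition is at $\Lambda=2\pi/\sqrt3$. The limit profile is Poisson below this value, Gaussian above it, and a combination of the two at it. The same value is the largest barrier for which equi-rejection mixes the permutation optimally, and we give an explicit optimal schedule for every larger barrier.
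\end{abstract}

\section{Introduction}

Markov chain Monte Carlo estimates can be trusted only once the sampler has forgotten its initialization. For parallel tempering (PT) \cite{geyer}, this is a statement about a population. The algorithm runs $N+1$ chains at annealing parameters $0=\beta_0<\dots<\beta_N=1$, which link a reference distribution $\pi_0$ to a target $\pi$, and neighbouring chains exchange parameters through Metropolis swaps. This paper determines the time at which the whole population reaches equilibrium.

\subsection{One index process versus all of them}

The deterministic even-odd (DEO) scheme \cite{okabe}, or non-reversible PT, alternates between the two maximal sets of disjoint neighbour swaps. Syed, Bouchard-C\^ot\'e, Deligiannidis and Doucet \cite{syed} describe it as a Markov chain $(\mathbf X_t,\mathbf I_t)$. Here $\mathbf X_t$ lists the states of the chains and the permutation $\mathbf I_t=(I_t^0,\dots,I_t^N)$ records which parameter each machine holds. Under an assumption called efficient local exploration (ELE), they show that a single \emph{index process} $I^j_t$ converges on the time scale $N$ to a piecewise-deterministic process, whereas the reversible scheme needs the time scale $N^2$. They also show that the swap rejection probabilities add up, asymptotically, to a constant $\Lambda$ called the global communication barrier, and that the round trip rate is maximized by making them equal.

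These results concern one coordinate of $\mathbf I_t$. The invariant distribution, however, makes the entire permutation uniform, and the coordinates interact strongly: every rejection reverses two of them at once. Moreover, an average scan contains only about $\Lambda/2$ rejections, however large $N$ is. How many scans does $(\mathbf X_t,\mathbf I_t)$ need to mix, and what is the last thing it remembers?

\subsection{Tempering and card shuffling}

The closest result on PT is that of Surjanovic et al.\ \cite{surjanovic}. Under ELE they bound by $O(N\Lambda)$ the mixing time of one component, the target chain, through a hitting time of one index process. Bounds for the joint chain, such as \cite{woodard}, concern spectral gaps of reversible schemes, while the analysis in \cite{roberts} follows a single temperature. We are not aware of an earlier cutoff theorem for non-reversible PT.

The permutation $\mathbf I_t$ is a shuffle by adjacent transpositions. Cutoff is known for the adjacent transposition shuffle \cite{wilson,lacoin}, for a systematic scan version \cite{nam}, and recently on the cycle \cite{defant} and with inhomogeneous rates \cite{tang}. In all these models a card diffuses. In DEO, swaps are accepted with probability close to one, cards move ballistically, and the monotonicity used in \cite{lacoin,nam} is lost. We will see that in a moving frame DEO resembles random transpositions, for which cutoff \cite{ds} and a Poisson limit profile \cite{teyssier} are known. It is, however, neither conjugacy invariant nor homogeneous in time, and in this respect it is closer to the semi-random shuffles of \cite{mps}. A change from a Poisson to a Gaussian profile, caused by repeating cards in the deck, appears in \cite{shen}.

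\subsection{Overview of our contributions}

Section \ref{sec:setup} introduces the model and rewrites DEO as a round-robin tournament. In Section \ref{sec:cutoff} we prove cutoff at $N\log N/\kappa$ scans for general schedules, and compute $\kappa$ for the equi-rejection schedule. For a multimodal target its formula changes at $\Lambda=2\pi/(3\sqrt3)$, and for the permutation it changes at $\Lambda=2\pi/\sqrt3$. Section \ref{sec:profile} gives the limit profile of the permutation for every $\Lambda$, including the critical one. In Section \ref{sec:tuning} we find, for every $\Lambda$, a schedule that mixes the permutation as fast as possible. The proofs are in the appendices.

\section{Setup and notation}\label{sec:setup}

\subsection{Model assumptions}

Let $\pi^{(\beta)}\propto\pi_0^{1-\beta}\pi^\beta$ and $n=N+1$. Scan $t=1,2,\dots$ proposes to swap chains $i-1$ and $i$ for all $i\equiv t \pmod 2$, and then applies a local exploration kernel to each chain. We write $r_i$ for the stationary probability that the swap of $i-1$ and $i$ is rejected. We assume the following.

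\begin{enumerate}
\item[(B1)] \emph{Exchangeable modes.} For a fixed $M\ge1$, a state is a pair $(\ell,y)$ with mode label $\ell\in\Z_M$, and $\pi^{(\beta)}=\mathrm{Unif}(\Z_M)\otimes p^{(\beta)}$. Local exploration redraws $y$ from $p^{(\beta)}$. It redraws, or \emph{refreshes}, the label only at $\beta=0$. Initially the labels and the permutation are deterministic, and the $y$-components are independent with laws $p^{(\beta_i)}$.
\item[(B2)] \emph{Smooth schedule.} There is a continuous function $a:[0,1]\to(0,\infty)$ such that $\max_i|Nr_i-a(i/N)|\to0$ as $N\to\infty$. We put $\Lambda=\int_0^1a(w)\,\ud w$.
\end{enumerate}

Assumption (B1) is a concrete version of the exchangeable-mode model in \cite{syed}, motivated by label switching in mixtures. It satisfies ELE, and proposed swaps are rejected independently with probabilities $r_i$. When $M=1$ this independence is all that we use, so our results for $M=1$ describe the permutation in the ELE model of \cite{syed} for any target.

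For (B2), let $\lambda(\beta)$ and $\Lambda(\beta)=\int_0^\beta\lambda$ be the local and cumulative communication barriers. Suppose that $\pi\ne\pi_0$ and that $\log(\pi/\pi_0)$ has three moments under $\pi_0$ and $\pi$. Then $\lambda$ is continuous and positive, and $r_i=\Lambda(\beta_i)-\Lambda(\beta_{i-1})+O(|\beta_i-\beta_{i-1}|^3)$ \cite[Theorem 2]{syed}. Hence (B2) holds with $a=(\lambda\circ G)G'$ whenever $\beta_i=G(i/N)$ for a $C^1$ function $G$ with $G'>0$. The equi-rejection schedule has $a\equiv\Lambda$.

Let $d_N(t)$ be the total variation distance between the law of $(\mathbf X_t,\mathbf I_t)$ and the invariant law, under which the chains are independent with laws $\pi^{(\beta_i)}$ and the permutation is uniform and independent of them. The $y$-components are redrawn in every scan, so only the labels and the permutation contribute to $d_N(t)$. This distance is non-increasing in $t$ and, by symmetry, does not depend on the initial labels or permutation. We take all initial labels equal to $0$.

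\subsection{The conveyor belt}

When all swaps are accepted, DEO moves the machines around a loop, which \cite{syed} compares to a conveyor belt. We use this belt as a coordinate system. To a machine with index $i$ after scan $t$, assign the position $i+\frac12$ if $i\equiv t\pmod 2$ and $-(i+\frac12)$ otherwise. Modulo $2n$ this position equals $t+\frac12+2x$ for a unique $x\in\Z_n$, which we call the \emph{seat} of the machine. An accepted swap, or an idle scan at an end of the schedule, increases the position by one modulo $2n$. The dynamics therefore take the following form.

\begin{itemize}
\item Scan $t$ pairs the distinct seats $x,y$ with $x+y+t\equiv0\pmod n$. Any two seats are paired exactly once in $n$ consecutive scans. We call a pair together with a scan that pairs it a \emph{cell}.
\item The cell has a rejection with probability $r_i$, where $t+2x\equiv\pm i\pmod{2n}$. In that case the two machines exchange seats. Otherwise they keep their seats.
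\item The label in seat $x$ is then refreshed if $t+2x\equiv0$ or $-1\pmod{2n}$.
\end{itemize}

The rules repeat after $2n$ scans, which we call a \emph{period}. We write $\sigma_t$ for the permutation that sends the initial seat of each machine to its seat after $t$ scans.

\subsection{The limiting index process}

The scaling limit of one index process \cite[Theorem 4]{syed} can be written as the process on the circle $\R/2\Z$ with generator
\[
\mathcal Lf(\theta)=f'(\theta)+a(|\theta|)\bigl(f(-\theta)-f(\theta)\bigr),\qquad \theta\in[-1,1].
\]
Here $|\theta|$ is the scaled index and the sign of $\theta$ is its direction. Let $S_s$ be its semigroup on $L^2$, and let $S_s^\dagger$ be the semigroup of the process killed on reaching $0$. Throughout, $\Pi$ denotes orthogonal projection onto the constants. Define the relaxation rate and the refreshment rate by
\[
\gamma=-\lim_{s\to\infty}\frac1s\log\|S_s-\Pi\|,\qquad
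\gamma_0=-\lim_{s\to\infty}\frac1s\log\|S^\dagger_s\|.
\]
Persistent random walks are classically related to the damped string \cite{kac}, and the following description of $\gamma$ is the analogue of the decay rate formula of Cox and Zuazua \cite{cox}.

\begin{proposition}\label{prop:string}
The rates $\gamma$ and $\gamma_0$ are positive. Moreover $\gamma=\min\{\Lambda,\inf_z(-\mathrm{Re}\,z)\}$, where $z$ ranges over the complex numbers for which
\begin{equation}\label{eq:string}
D''=(z^2+2az)D,\qquad D(0)=D(1)=0,
\end{equation}
has a non-zero solution.
\end{proposition}

A proof is included in Appendix \ref{app:one}.

\section{Cutoff for non-reversible PT}\label{sec:cutoff}

\subsection{The mixing time}

\begin{theorem}\label{thm:cutoff}
Assume (B1)--(B2). Let $\kappa=\min\{\Lambda,2\gamma\}$ if $M=1$, and $\kappa=\min\{\Lambda,2\gamma,2\gamma_0\}$ if $M\ge2$. Then, as $N\to\infty$,
\[
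d_N(\lfloor\alpha N\log N\rfloor)\longrightarrow
\begin{cases}1,&\alpha<1/\kappa,\\ 0,&\alpha>1/\kappa.\end{cases}
\]
\end{theorem}

See Appendix \ref{app:cutoff} for the proof. Each term in $\kappa$ corresponds to one way of detecting the initialization after $sN$ scans. First, about $Ne^{-\Lambda s}$ machines have never had a rejection and are exactly where the belt would put them. Second, a smooth statistic of the initial and current positions has a bias of about $Ne^{-\gamma s}$, against fluctuations of order $\sqrt N$. Third, the initial mode has an excess of about $Ne^{-\gamma_0s}$ chains, again against fluctuations of order $\sqrt N$. The main content of the theorem is that nothing else survives longer.

To prove this we expand the density according to the number $k$ of machines on which each term depends. For $k\le\eps N$, a cancellation argument bounds the correlations between machines in operator norm, and H\"older's inequality for Schatten norms then reduces the problem to one machine. The terms with $k>\eps N$ decay at a rate of order $N$ per period, which is enough after a truncation of the density.

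\subsection{The equi-rejection schedule}

\begin{corollary}\label{cor:equi}
Suppose $a\equiv\Lambda$, and let $\Lambda_c=2\pi/\sqrt3$.
\begin{enumerate}
\item[(a)] If $M=1$, then $\kappa=\Lambda$ for $\Lambda\le\Lambda_c$, and $\kappa=2\bigl(\Lambda-\sqrt{\Lambda^2-\pi^2}\bigr)$ for $\Lambda>\Lambda_c$.
\item[(b)] If $M\ge2$, then $\kappa=\Lambda$ for $\Lambda\le\Lambda_c/3$, and $\kappa=2\bigl(\Lambda-\sqrt{\Lambda^2-\omega^2}\bigr)$ for $\Lambda>\Lambda_c/3$, where $\omega\in(\pi/3,\pi/2)$ solves $\Lambda\sin2\omega=\omega$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:one}. In each case the mixing time is smallest at the threshold. Below it rejections are too rare to randomize the belt, and above it they obstruct the movement of the machines. This contrasts with the limiting round trip rate $(2+2\Lambda)^{-1}$, which is monotone in $\Lambda$. As $\Lambda\to\infty$, the constant $1/\kappa$ is asymptotic to $\Lambda/\pi^2$ for the permutation and to $4\Lambda/\pi^2$ for a multimodal target, whatever the number of modes. The thresholds are about $3.63$ and $1.21$, and the barriers estimated in \cite{syed}, which range from $0.4$ to $88$, fall on both sides of each.

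\section{Limit profile of the permutation}\label{sec:profile}

For the permutation we can describe the transition inside its window, which has order $N$.

\begin{theorem}\label{thm:profile}
Let $M=1$, and suppose that all $r_i$ equal $r=\Lambda/N+O(N^{-2})$. For $\zeta\in\R$, put
\[
u=\begin{cases}e^{-\zeta},&\Lambda\le\Lambda_c,\\0,&\Lambda>\Lambda_c,\end{cases}
\qquad
v=\begin{cases}0,&\Lambda<\Lambda_c,\\ \Lambda(\Lambda^2-\pi^2)^{-1/2}e^{-\zeta/2},&\Lambda\ge\Lambda_c.\end{cases}
\]
Then
\[
d_N\bigl(\lfloor N(\log N+\zeta)/\kappa\rfloor\bigr)\longrightarrow
\bigl\|\Poi(1+u)\otimes\mathcal N(v,1)-\Poi(1)\otimes\mathcal N(0,1)\bigr\|_{\mathrm{TV}}.
\]
\end{theorem}

See Appendix \ref{app:profile} for the proof. For $\Lambda<\Lambda_c$ this is the profile of random transpositions \cite{teyssier}, although DEO only ever swaps neighbours. For $\Lambda>\Lambda_c$ it is a Gaussian shift. At $\Lambda=\Lambda_c$ both effects are present, they are asymptotically independent, and $v=2\sqrt u$.

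\section{Tuning the schedule for the permutation}\label{sec:tuning}

The schedule determines the function $a$ but not its integral $\Lambda$. By Theorem \ref{thm:cutoff}, no schedule satisfying (B2) mixes before $(1-o(1))N\log N/\Lambda$ scans. For the permutation this bound can always be attained.

\begin{theorem}\label{thm:tuning}
Let $M=1$. The equi-rejection schedule has the optimal value $\kappa=\Lambda$ if and only if $\Lambda\le\Lambda_c$. For every $\Lambda>\Lambda_c$, the value $\kappa=\Lambda$ is attained by $a(w)=1/(w+w_0)$ with $w_0=1/(e^\Lambda-1)$, that is, by the schedule
\begin{equation}\label{eq:schedule}
e^{\Lambda(\beta_i)}=1+\frac iN\,(e^\Lambda-1),\qquad i=0,\dots,N.
\end{equation}
\end{theorem}

See Appendix \ref{app:tuning} for the proof. Thus above the threshold one can space $e^{\Lambda(\beta)}$ evenly in place of $\Lambda(\beta)$. This divides the mixing time by a factor asymptotic to $\Lambda^2/\pi^2$, and leaves the limiting round trip rate unchanged \cite[Theorem 3]{syed}. The function $1/(w+w_0)$ is the damping with which Castro and Cox \cite{castro} obtained arbitrarily fast decay of a vibrating string; see also \cite{freitas}. What we add is the quantitative bound $2\gamma\ge\Lambda$ throughout the range where it is needed.

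\section{Discussion}

We have shown that the mixing time of the entire non-reversible PT chain is determined by three rates attached to a single index process, and that their competition produces a phase transition in the communication barrier.

Our results hold in an idealized model, with $\Lambda$ fixed and $N\to\infty$, which is the regime of the scaling limits in \cite{syed}. They do not cover $N$ proportional to $\Lambda$. The schedule \eqref{eq:schedule} has small rejection probabilities only when $N$ is large compared with $e^\Lambda$, so Theorem \ref{thm:tuning} is not a practical replacement for equi-rejection. We have not determined the limit profile or the optimal schedule for $M\ge2$.

\appendix

\section{Proofs of Proposition \ref{prop:string} and Corollary \ref{cor:equi}}\label{app:one}

In the appendices $n$ is large, and $c,C$ denote positive constants independent of $n$. We fix $A\ge1$ and $q\in(0,1/2]$ such that $2qA/n\le r_i\le A/n$ for all $i$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm, so that $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

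Let $P$ be the transition matrix of the seat of one machine over the first period. Let $P^\dagger$ be the matrix obtained by discarding the paths on which its label is refreshed. The probability of no rejection is $h_n=\prod_i(1-r_i)^2\to e^{-2\Lambda}$, and we write $P=h_nI+B$. We identify seat $x$ with the arc $[2x/n,2(x+1)/n)$, so that $B$ and $P^\dagger$ become integral operators on $L^2(\R/2\Z)$ with step kernels.

\begin{lemma}\label{lem:one}
The entries of $B$ and $P^\dagger$ are $O(1/n)$. In Hilbert--Schmidt norm, $B\to S_2-e^{-2\Lambda}I$ and $P^\dagger\to S_2^\dagger$.
\end{lemma}

\begin{proof}
A path from $x$ with rejections at scans $t_1<\dots<t_j$ ends at $y=(-1)^jx-t_j+t_{j-1}-\cdots$ modulo $n$. Given $x,y,t_1,\dots,t_{j-1}$, there are at most two choices of $t_j$. Hence paths with $j$ rejections contribute at most $(2A)^j/(j-1)!$ to $nB(x,y)$. Also $P^\dagger\le B$ entrywise, because a path without rejections is refreshed.

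In the variables $t_i/n$, each contribution is a $(j-1)$-dimensional Riemann sum. Its summand is a product of the scaled rejection probabilities, the probabilities of no rejection in between and, for $P^\dagger$, the indicator of no refreshment. By (B2) this converges to the corresponding path density of the limiting process, locally uniformly off finitely many hyperplanes. The scans at which a seat is idle lie along such hyperplanes. Thus the kernels converge almost everywhere, and they converge in $L^2$ because they are uniformly bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:string}]
The one-jump kernel of $S_2$ is bounded below. Hence $S_2=c\Pi+(1-c)S'$ with $S'$ doubly stochastic, and $\gamma>0$. The killed process survives for time $2$ with probability at most $1-e^{-2\Lambda}$, so $\gamma_0>0$ by the Schur test.

By Lemma \ref{lem:one}, $S_2-\Pi$ is a compact perturbation of $e^{-2\Lambda}I$, which gives $\gamma\le\Lambda$. If $\gamma<\Lambda$, it has an isolated eigenvalue of modulus $e^{-2\gamma}$. The eigenspace is finite-dimensional and invariant under the semigroup, so $\mathcal L$ has an eigenvalue with real part $-\gamma$. Conversely, an eigenfunction of $\mathcal L$ with eigenvalue $z\ne0$ has mean zero, so $\gamma\le-\mathrm{Re}\,z$.

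Finally, put $D(w)=f(w)-f(-w)$ and $E(w)=f(w)+f(-w)$. The equation $\mathcal Lf=zf$ reads $D'=zE$ and $E'=(z+2a)D$, with $D(0)=D(1)=0$. For $z\ne0$ this is equivalent to \eqref{eq:string}, and for $z=0$ equation \eqref{eq:string} has no non-zero solution.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equi}]
For $a\equiv\Lambda$, equation \eqref{eq:string} gives $z^2+2\Lambda z+\pi^2j^2=0$ with $j\ge1$. Hence $\gamma=\Lambda-\sqrt{(\Lambda^2-\pi^2)_+}$, and $2\gamma<\Lambda$ exactly when $\Lambda>\Lambda_c$. This proves (a).

For $\Lambda>1/2$ there is a unique $\omega\in(0,\pi/2)$ with $\Lambda\sin2\omega=\omega$, and it increases with $\Lambda$. The function $f(\theta)=\sin(\omega(2-\theta))$ is positive on $(0,2)$, vanishes at the killing point $\theta=2$, and satisfies $\mathcal Lf=-\Lambda(1+\cos2\omega)f$. By the Krein--Rutman theorem, the adjoint of the compact positive operator $S_2^\dagger$ has a non-negative eigenfunction for its spectral radius. Pairing it with $f$ gives $\gamma_0=\Lambda(1+\cos2\omega)$. For $\Lambda\le1/2$, the same argument with a hyperbolic sine or a linear function gives $\gamma_0\ge2\Lambda$.

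Thus $2\gamma_0<\Lambda$ exactly when $\omega>\pi/3$, that is, when $\Lambda>\Lambda_c/3$. In that case $\gamma_0=\Lambda-\sqrt{\Lambda^2-\omega^2}\le\gamma$, which proves (b).
\end{proof}

\section{Proof of Theorem \ref{thm:cutoff}}\label{app:cutoff}

\subsection{Lower bounds}

By monotonicity we may take $t=2nj$, with $2j=(\alpha+o(1))\log n$.

Suppose first that $\alpha<1/\Lambda$. The number of seats with no rejection has mean $nh_n^j\to\infty$. Two seats share only $2j$ cells, so the probability that neither has a rejection is $h_n^{2j}(1+O(j/n))$. By Chebyshev's inequality, the number of fixed points of $\sigma_t$ tends to infinity in probability. A uniform permutation has one fixed point on average, so $d_N(t)\to1$.

For the other two bounds we use the negative correlation of exclusion processes \cite{liggett}. Suppose that indicators $(\eta_y)$ attached to the seats have pairwise non-positive covariances. Exchanging $\eta_x$ and $\eta_y$ with some probability preserves this property. Indeed, their covariances with a third indicator are averaged, $\E[\eta_x\eta_y]$ is unchanged, and $\E[\eta_x]\E[\eta_y]$ does not decrease. Replacing one indicator by an independent one also preserves it. Consequently $\sum_{x\in U}\psi(\sigma_t(x))$ has variance at most $n/4$ for any set $U$ and any $\psi$ with values in $[0,1]$. Decomposing into level sets shows that $\sum_x\varphi(x)\psi(\sigma_t(x))$ has variance $O(n)$ for all uniformly bounded complex $\varphi,\psi$. The same holds for a uniform permutation.

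Suppose that $2\gamma<\Lambda$ and $\alpha<1/(2\gamma)$. We use an eigenfunction statistic, as in \cite{wilson,mps}. Isolated eigenvalues are stable under norm convergence. By Lemma \ref{lem:one}, $P$ therefore has a mean-zero eigenvector $\varphi$ with eigenvalue $z_n$ such that $|z_n|\to e^{-2\gamma}$. The identity $(z_n-h_n)\varphi=B\varphi$ gives
\begin{equation}\label{eq:flat}
\max_x|\varphi(x)|\le \frac Cn\sum_x|\varphi(x)|.
\end{equation}
Normalize $\sum_x|\varphi(x)|^2=n$, so that $\varphi$ is bounded. Then $\sum_x\overline{\varphi(x)}\varphi(\sigma_t(x))$ has mean $nz_n^j$, and its mean under the uniform law is zero. Since $n|z_n|^j/\sqrt n\to\infty$, we get $d_N(t)\to1$.

Finally, suppose that $M\ge2$ and $\alpha<1/(2\gamma_0)$. In the same way, $P^\dagger$ has an eigenvalue with $|z_n|\to e^{-2\gamma_0}$ and an eigenvector satisfying \eqref{eq:flat}. The expected number of unrefreshed machines is therefore $\sum_{x,y}(P^\dagger)^j(x,y)\ge cn|z_n|^j$. The number of labels equal to $0$ has variance at most $n/4$, and its mean exceeds $n/M$ by $1-1/M$ times this expectation. Again $d_N(t)\to1$.

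\subsection{Correlations between machines}

Let $\Omega=\Z_n\times\Z_M$. Let $\G$ be the group of permutations of $\Omega$ of the form $(x,\ell)\mapsto(\sigma(x),\ell+\ell_x)$, composed from left to right. A refreshment adds a uniform element of $\Z_M$ to one label. The seats and labels therefore perform a random walk $g_t$ on $\G$ with independent increments. If $f_t$ is its density with respect to the uniform law, then $d_N(t)=\frac12\|f_t-1\|_{L^1}$.

Let $R(g)$ be the permutation matrix of $g$. For the increment $g$ over a block of consecutive scans, put $Q=\E R(g)$ and $Q_0=Q-\Pi$. Let $H_s$ be the projection of $(\C^\Omega)^{\otimes s}$ onto the functions supported on tuples with distinct seats. The next lemma bounds centred correlation functions of the kind used for particle systems in \cite{demasi}. It matters that the bound remains useful for $s$ proportional to $n$.

\begin{lemma}\label{lem:corr}
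For a block of at most $Tn$ scans, where $T$ is a positive integer, and for $1\le s\le n$,
\[
\bigl\|H_s\,\E[(R(g)-Q)^{\otimes s}]\,H_s\bigr\|\le\delta_s^s,\qquad \delta_s=44(AT)^{3/2}(s/n)^{1/4}.
\]
\end{lemma}

\begin{proof}
Start $s$ particles in distinct seats. The corresponding row of $\E[(R(g)-Q)^{\otimes s}]$ is the signed measure
\begin{equation}\label{eq:signed}
\sum_{S\subseteq\{1,\dots,s\}}(-1)^{s-|S|}\,\mathrm{Law}(Y^S),
\end{equation}
where $Y^S$ is the final configuration when the particles in $S$ move under a common copy of $g$ and all the others move independently.

We couple the $2^s$ systems using independent uniform variables $U_{i,t}$. At scan $t$, particle $i$ moves to the partner seat if $U_{i,t}$ is less than the rejection probability of its cell. The one exception is that two particles of $S$ in the same cell both use the variable of the lower-numbered one. Each particle has its own variables for refreshments.

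Say that $i$ \emph{rings} at scan $t$ if $U_{i,t}\le A/n$. An \emph{encounter} is a ring of a particle whose partner seat is occupied, and all particles in the two seats take part in it. A particle is \emph{solitary} if it takes part in no encounter. By induction on time, a particle is alone in its seat until its first encounter.

Suppose that $i$ is solitary in system $S$. Whenever its partner seat is occupied, no particle in the cell rings, and so none moves whether or not $i\in S$. Adding $i$ to $S$, or removing it, therefore changes no trajectory, and leaves the set of solitary particles unchanged. For each realization of the variables, doing this to the lowest-numbered solitary particle is a sign-reversing involution on the systems that have one. Hence the $\ell^1$ norm of \eqref{eq:signed} is at most
\[
\sum_S\P(\text{system $S$ has no solitary particle}).
\]

Fix $S$. An encounter is the first for at most two particles, so this event requires at least $s/2$ encounters. We use the bound $\P(Z\ge m)\le(e\,\E Z/m)^m$ for binomial $Z$. Let $L=3ATs(n/s)^{1/4}$. The number of rings has mean at most $ATs$, so it reaches $L$ with probability at most $(s/n)^{s/4}$. Otherwise the particles make at most $s+2L$ sojourns in total and visit at most $s+L$ seats. Two seats are paired at most $T$ times. There are thus at most $9TL^2$ pairs $(i,t)$ for which the partner seat of $i$ is occupied. Each is identified before scan $t$ and gives a ring with probability $A/n$. The probability that the first $9TL^2$ of them give $s/2$ rings is at most
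\[
\Bigl(\frac{18eATL^2}{ns}\Bigr)^{s/2}\le\bigl(21(AT)^{3/2}(s/n)^{1/4}\bigr)^s.
\]
Summing over $S$ bounds the absolute row sums by $\delta_s^s$. The same argument with time reversed bounds the column sums, and the Schur test completes the proof.
\end{proof}

\subsection{Low levels}

Define the \emph{level} of an irreducible unitary representation $\rho$ of $\G$ as the least $k$ such that $\rho$ occurs in $(\C^\Omega)^{\otimes k}$. By Frobenius reciprocity, this is the least $k$ such that some non-zero vector is fixed by the subgroup acting trivially on $k$ given seats. Its multiplicity $m_\rho$ in that tensor power is the dimension of the fixed space. By irreducibility the $\binom nk$ fixed spaces span $\rho$, so $\dim\rho\le\binom nk m_\rho$.

Let $\Pi_k$ be the projection of $(\C^\Omega)^{\otimes k}$ onto its components of level $k$. Functions supported on tuples with a repeated seat contain only lower levels, as do functions that ignore a coordinate. The range of $\Pi_k$ is orthogonal to both.

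Let $f_{t,k}$ be the level $k$ part of $f_t$, so that $f_{t,0}=1$, and put $\Gamma_k(g)=\Pi_k\E R(g)^{\otimes k}$. Plancherel's formula gives
\begin{equation}\label{eq:planch}
W_k(t):=\|f_{t,k}\|_{L^2}^2=\sum_{\rho\text{ of level }k}\dim\rho\,\|\E\rho(g_t)\|_2^2\le\frac{n^k}{k!}\|\Gamma_k(g_t)\|_2^2.
\end{equation}
For the increment $g$ over a block, expand
\[
\E R(g)^{\otimes k}=\sum_{S\subseteq\{1,\dots,k\}}\E[(R(g)-Q)^{\otimes S}]\otimes Q^{\otimes S^c}.
\]
Between two factors $\Pi_k$, we may insert $H_{|S|}$ on both sides of the first tensor factor and replace $Q$ by $Q_0$. Lemma \ref{lem:corr} and the binomial theorem then give
\begin{equation}\label{eq:block}
\|\Gamma_k(g)-\Pi_kQ_0^{\otimes k}\Pi_k\|_p\le\bigl(\|Q_0\|_p+(Mn)^{1/p}\delta_k\bigr)^k-\|Q_0\|_p^k.
\end{equation}
Now take $J$ disjoint blocks among the first $t$ scans, with matrices $Q_{0,1},\dots,Q_{0,J}$, and let $p=2J$. The operators $\Gamma_k$ multiply over successive increments, and the scans outside the blocks contribute contractions. By \eqref{eq:planch}, \eqref{eq:block} and H\"older's inequality,
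\begin{equation}\label{eq:W}
W_k(t)\le\frac1{k!}\prod_{b=1}^J\Bigl(n^{1/p}\|Q_{0,b}\|_p+(Mn^2)^{1/p}\delta_k\Bigr)^{2k}.
\end{equation}

\begin{lemma}\label{lem:low}
For each $\alpha\ge1/\kappa$ there is $\eps\in(0,1/10)$ such that, whenever $t=(\alpha+o(1))n\log n$,
\begin{enumerate}
\item[(a)] $\sum_{1\le k\le\eps n}W_k(t)\to0$ if $\alpha>1/\kappa$;
\item[(b)] $\sum_{\sqrt n<k\le\eps n}W_k(t)\to0$ if $\alpha=1/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use $J=\lfloor t/(Tn)\rfloor$ consecutive blocks of length $Tn$, with $T$ even and fixed. Then $p\to\infty$ and $n^{1/p}\to e^{T/(2\alpha)}$. A Fourier transform in the label shows that $Q_0$ is unitarily equivalent to the direct sum of $P^{T/2}-\Pi$ and $M-1$ copies of $(P^\dagger)^{T/2}$. By Lemma \ref{lem:one} and the definition of $\kappa$, we have $\limsup_n\|Q_0\|\le\tau_T$, where $\tau_T=e^{-\kappa T/2+o(T)}$ as $T\to\infty$.

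Also by Lemma \ref{lem:one}, $Q_0$ is the sum of $h_n^{T/2}$ times a projection of rank $n$ and a matrix $B'$ whose Hilbert--Schmidt norm is bounded in $n$. Since $\|B'\|_p\le\|B'\|^{1-2/p}\|B'\|_2^{2/p}$,
\[
\limsup_n n^{1/p}\|Q_0\|_p\le b_T:=e^{T/\alpha-\Lambda T}+e^{T/(2\alpha)}(\tau_T+e^{-\Lambda T}).
\]
Given $T$, choose $\eps$ such that $(Mn^2)^{1/p}\delta_k\le1/4$ for $k\le\eps n$.

If $\alpha>1/\kappa$, choose $T$ with $b_T<1/2$. Then \eqref{eq:W} gives $W_k(t)\le(3/4)^{pk}$, which proves (a). If $\alpha=1/\kappa$, then $\log(1+b_T)=o(T)$, so we can choose $T$ with $(1+b_T)^p\le n^{1/4}$. Then $W_k(t)\le n^{k/4}/k!$, which proves (b).
\end{proof}

\subsection{High levels}

We generate the rejections of a period in two stages. Each cell is independently \emph{active} with probability $2A/n$, and an active cell has a rejection with a conditional probability in $[q,1/2]$. A pair of seats is \emph{isolated} if exactly one of its two cells is active and no other active cell contains either seat. The isolated pairs form a matching $\mathcal M$ whose law is invariant under relabelling the seats. Extracting a matching of commuting moves is in the spirit of \cite{morris}.

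For each $\eta>0$ there is $c>0$ such that every set $U$ of at least $\eta n$ seats satisfies
\begin{equation}\label{eq:isolated}
\P(U\text{ contains fewer than $cn$ isolated pairs})\le e^{-cn}.
\end{equation}
Indeed, the number of active cells lies in $[An,3An]$ except with exponentially small probability. Given this number, the active cells are a uniform sample, and the count has mean of order $n$. It changes by a bounded amount when one active cell is replaced, so Azuma's inequality applies.

\begin{lemma}\label{lem:high}
For each $\eps\in(0,1/10)$ there is $c>0$ such that $\|\E\rho(g_{2n})\|\le e^{-cn}$ for all $\rho$ of level at least $\eps n$.
\end{lemma}

\begin{proof}
For a pair $e$, let $\G_e$ be the subgroup supported on its two seats, let $F_e$ be the projection onto the $\G_e$-fixed vectors, and let $\tau_e$ be the action of the transposition. Given the active cells, $g_{2n}$ is a product of independent commuting factors: one $g^e\in\G_e$ for each $e\in\mathcal M$, and one supported on the remaining seats.

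Let $q_e\in[q,1/2]$ be the conditional rejection probability and let $O_e=\E\rho(g^e)$. On the vectors fixed by the label shifts in $e$, we have $O_e=1-q_e+q_e\tau_e$. On the orthogonal complement $\|O_e\|\le q_e$, because both labels are refreshed when there is no rejection. Hence $O_e^*O_e\le1-q+qF_e$. By Jensen's inequality, for every vector $\xi$,
\[
\|\E\rho(g_{2n})\xi\|^2\le\Bigl\langle\xi,\ \E\prod_{e\in\mathcal M}(1-q+qF_e)\,\xi\Bigr\rangle.
\]
The averaged operator commutes with $\rho(\G)$, so it is a scalar, equal to its normalized trace. By \eqref{eq:isolated}, it suffices to bound by $e^{-cn}$ the normalized trace $\Theta$ of $\prod_{i=1}^j(1-q+qF_{e_i})$, for disjoint pairs $e_i$ and $c'n\le j\le n/100$.

We use the standard description of the representations of wreath products \cite[Chapter 4]{jk}. Under the label shifts $\Z_M^n$, the space of $\rho$ splits into weight spaces, which are permuted transitively by the seat permutations. Each weight is non-trivial on a set $U$ of seats of a fixed size $b$. The permutations of $U^c$ act on its weight space as a multiple of one irreducible representation, indexed by a partition $\nu$ of $n-b$. Put $k(\nu)=|\nu|-\nu_1$. This representation has a vector fixed by the permutations of $\nu_1$ seats, so $b+k(\nu)\ge\eps n$. On the weight space, $F_e=0$ if $e$ meets $U$, and $F_e=(1+\tau_e)/2$ otherwise.

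If $b\ge\eps n/2$, averaging over the uniformly distributed set $U$ and comparing with sampling with replacement gives $\Theta\le(1-qb/n)^j$, as required.

Otherwise $k(\nu)\ge\eps n/2$ and $|\nu|\ge0.95n$. Let $\Psi_m(\nu)$ be the normalized trace in $\nu$ of $\prod_{i=1}^m(1-q+q(1+\tau_{e_i})/2)$. Then $\Theta\le\max_{m\le j}(1-q)^{j-m}\Psi_m(\nu)$, and it remains to prove that
\begin{equation}\label{eq:psi}
\Psi_m(\nu)\le\exp\Bigl(-\frac{qm\,k(\nu)}{4n}\Bigr)\qquad\text{if } m\le \frac n{100},\quad \frac n2+2m\le|\nu|\le n.
\end{equation}

We use induction on $m$, with $k=k(\nu)$ and $l=|\nu|$. Restrict $\nu$ to $\mathfrak S_{l-2}\times\mathfrak S_2$, and choose a constituent $(\nu',\pm)$ with probability proportional to its dimension. The normalized character of a transposition is $\sum_i\nu_i(\nu_i-2i+1)/(l(l-1))\le(\nu_1-1)/(l-1)$, so the sign is negative with probability at least $k/(2n)$. By the branching rule, $\nu'$ arises from two successive removals of a box. By the hook formula, the first removal is from the top row with probability at least $(\nu_1-\nu_2)/l\ge1-2k/l$, and similarly for the second. Thus $k(\nu')\ge k-2$, and $k(\nu')=k$ with probability at least $1-8k/n$. With $\theta=q(m-1)/(4n)\le q/400$, the induction hypothesis gives
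\[
\Psi_m(\nu)\le e^{-\theta k}\Bigl(1-\frac{qk}{2n}+(e^{2\theta}-1)\frac{8k}n\Bigr)\le e^{-\theta k}\Bigl(1-\frac{qk}{4n}\Bigr).
\]
This proves \eqref{eq:psi}.
\end{proof}

\begin{lemma}\label{lem:spread}
For each $\eta\in(0,1/2)$ there is an even $T$ such that $\P(f_{Tn}(g_{Tn})>n^{3\eta n})\to0$.
\end{lemma}

\begin{proof}
Number the machines $1,\dots,n$. Let $Y=(Y_1,\dots,Y_n)$ be their seats after $Tn$ scans, with law $\mu$. Let $\mu_i$ be the conditional law of $Y_i$ given the seat trajectories of machines $1,\dots,i-1$. Successive conditioning gives $\E\prod_i[\mathbf 1\{Y_i=y_i\}/\mu_i(y_i)]\le1$ for each $y$, and hence $\E[\mu(Y)/\prod_i\mu_i(Y_i)]\le1$. So $\mu(Y)\le n\prod_i\mu_i(Y_i)$ with probability at least $1-1/n$.

Let $V_i=\{y:\mu_i(y)>n^{\eta-1}\}$, so that $|V_i|\le n^{1-\eta}$. If $Y_i\in V_i$ for at most $\eta n$ indices, then $\prod_i\mu_i(Y_i)\le n^{-(1-2\eta)n}$. Since $f_{Tn}(g_{Tn})\le(Mn)^n\mu(Y)$, it suffices to show that this happens with probability tending to one.

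Call a machine \emph{scattered} if it has a rejection with a higher-numbered machine. No two unscattered machines have a rejection with each other. By \eqref{eq:isolated}, a given set of at least $\eta n/2$ machines has no such rejection during a period with conditional probability at most $e^{-cn}$. For $T$ large, a union bound over the $2^n$ sets shows that at most $\eta n/2$ machines are unscattered, with probability tending to one.

By Markov's inequality, it remains to show that $\P(i\text{ is scattered},\,Y_i\in V_i)\to0$ uniformly in $i$. Let $L=\lceil\log n\rceil$. Except with probability at most $n(AT)^L/L!\to0$, every path that changes seat only through rejections has at most $L$ sojourns. From each seat of $V_i$, trace a path backwards in time that changes seat exactly at the rejections involving machines $1,\dots,i-1$. Let $Z_i$ be the set of seats visited by these paths. It is determined by the first $i-1$ trajectories, and outside the exceptional event $|Z_i|\le Ln^{1-\eta}$.

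If $i$ is scattered and $Y_i\in V_i$, then its last rejection with a higher-numbered machine moves it into $Z_i$. Given the first $i-1$ trajectories, the cells they do not visit have independent rejections with the original probabilities. During its first $L$ sojourns, machine $i$ is paired with a seat of $Z_i$ at most $LT|Z_i|$ times. The required probability is therefore at most $ATL^2n^{-\eta}+o(1)$.
\end{proof}

\begin{proposition}\label{prop:reduce}
Let $\eps\in(0,1/10)$ and $t=(\alpha+o(1))n\log n$ with $\alpha>0$. Suppose that $\sum_{k\le\eps n}W_k(t-Tn)$ is bounded for every fixed even $T$. Then $\|f_t-\sum_{k\le\eps n}f_{t,k}\|_{L^1}\to0$.
\end{proposition}

\begin{proof}
Take $c$ from Lemma \ref{lem:high}, a small $\eta$ with $3\eta<c\alpha$, and $T$ from Lemma \ref{lem:spread}. Split $f_{Tn}$ into its parts below and above $n^{3\eta n}$, and evolve both parts to time $t$. This gives $f_t=f'+f''$, where $f''\ge0$ has mass $o(1)$.

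At time $Tn$ the first part has squared $L^2$ norm at most $n^{3\eta n}$. There are $(\alpha/2+o(1))\log n$ further periods. By Lemma \ref{lem:high}, the levels above $\eps n$ of $f'$ therefore have squared norm at most $n^{(3\eta-c\alpha+o(1))n}\to0$. At time $Tn$ the Fourier coefficients of the second part have operator norm at most its mass. The levels up to $\eps n$ of $f''$ therefore have squared norm at most $o(1)\sum_{k\le\eps n}W_k(t-Tn)\to0$. The function in the statement is the high part of $f'$, plus $f''$, minus the low part of $f''$.
\end{proof}

For $\alpha>1/\kappa$, Lemma \ref{lem:low}(a) and Proposition \ref{prop:reduce} give $\|f_t-1\|_{L^1}\to0$. This completes the proof of Theorem \ref{thm:cutoff}.

\section{Proof of Theorem \ref{thm:profile}}\label{app:profile}

Here $\G=\mathfrak S_n$, the level of a partition $\nu$ is $n-\nu_1$, and $t=n(\log n+\zeta+o(1))/\kappa$.

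\subsection{One machine}

We block-diagonalize as in \cite{dhn}. Scan $t$ acts on functions of the seat by $f(x)\mapsto(1-r)f(x)+rf(-x-t)$. For $1\le j<n/2$, put $\omega=\pi j/n$ and use the basis $e^{\pm\ii\omega(2x+t+1/2)}$ at time $t$. On this Fourier plane every scan then has the matrix
\[
A_j=\begin{pmatrix}(1-r)e^{\ii\omega}&r\\r&(1-r)e^{-\ii\omega}\end{pmatrix},
\]
while the identity map over $m$ scans has the matrix $\mathrm{diag}(e^{\ii\omega m},e^{-\ii\omega m})$. Let $m=O(n\log n)$.

For $j$ larger than a constant $j_0$, the eigenvalues are $\sqrt{1-2r}\,e^{\pm\ii\omega'}$, where $\cos\omega'=(1-r)(1-2r)^{-1/2}\cos\omega$. So $\omega'=\omega+O(1/(nj))$, and the eigenvectors are within $O(1/j)$ of the coordinate vectors. Therefore
\begin{equation}\label{eq:fast}
\bigl\|A_j^m-(1-2r)^{m/2}\mathrm{diag}(e^{\ii\omega m},e^{-\ii\omega m})\bigr\|\le Ce^{-\Lambda m/n}\min\{1,(\log n)/j\}.
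\end{equation}
If $n$ is even, the remaining mode $j=n/2$ is multiplied by $(1-2r)^{m/2+O(1)}$.

For $j\le j_0$,
\[
A_j^m=\exp\Bigl(\frac mn\bigl(G_j-\Lambda I+O(1/n)\bigr)\Bigr),\qquad G_j=\begin{pmatrix}\ii\pi j&\Lambda\\\Lambda&-\ii\pi j\end{pmatrix}.
\]
Thus $\|A_j^m\|\le C(\log n)e^{-\gamma_jm/n}$ with $\gamma_j=\Lambda-\sqrt{(\Lambda^2-\pi^2j^2)_+}$. We have $2\gamma_j>\kappa$, except when $j=1$ and $\Lambda\ge\Lambda_c$. In that case put $\mu=\sqrt{\Lambda^2-\pi^2}$. As $m/n\to\infty$, the matrix $e^{\gamma m/n}A_1^m$ tends to $(G_1+\mu I)/(2\mu)$, which has rank one and norm $\Lambda/\mu$.

These estimates have two consequences. First, divide the $t$ scans into $J=9$ blocks of length $t/9+O(1)$, and let $p=18$. Then
\begin{equation}\label{eq:nine}
n^{1/p}\|Q_{0,b}\|_p=O(1).
\end{equation}
Second, let $\varphi,\psi$ be the leading real singular vectors of $\E R(\sigma_t)$ on the plane $j=1$, scaled to have mean square one. They have mean zero and are bounded by $\sqrt2$. Then
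\begin{equation}\label{eq:Xi}
\|\E R(\sigma_t)-\Pi-\Xi/n\|_2=o(n^{-1/2}),\qquad \Xi=u(I-\Pi)+vn^{-1/2}\varphi\psi^{\mathsf T},
\end{equation}
and $\|\Xi/n\|_2^2=(u^2+v^2+o(1))/n$.

\subsection{Reduction to fixed levels}

With these nine blocks and $k\le\sqrt n$, we have $n^{2/p}\delta_k=O(n^{1/9-1/8}\log^{3/2}n)\to0$. By \eqref{eq:W} and \eqref{eq:nine}, $W_k(t)\le C^k/k!$ for such $k$. The same applies at time $t-Tn$, which only changes $\zeta$. Lemma \ref{lem:low}(b) and Proposition \ref{prop:reduce} now give
\begin{equation}\label{eq:tail}
\lim_{K\to\infty}\limsup_{n\to\infty}\Bigl\|f_t-\sum_{k\le K}f_{t,k}\Bigr\|_{L^1}=0.
\end{equation}

Fix $k\ge1$. Let $\xi=\xi_1\otimes\dots\otimes\xi_k$ be a product of non-constant Fourier vectors of unit Euclidean norm. For the transposition $\tau=(x\,y)$ we have $\langle\xi,R(\tau)^{\otimes k}\xi\rangle=\prod_i(1-|\xi_i(x)-\xi_i(y)|^2)$, whose average over $\tau$ is $1-2k/n+O(n^{-2})$. On level $l\le k$, the average transposition acts as $1-2l/n+O(n^{-2})$, by the character formula used above. Hence $\|(I-\Pi_k)\xi\|^2=O(1/n)$.

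Let $\Delta$ vanish on constants and act on each Fourier block as the scalar given by the norm of $Q_{0,b}$ on that block. Then $Q_{0,b}$ is the product of $\Delta$ and a contraction commuting with it, and $\|\Delta\|_p^p\le2\|Q_{0,b}\|_p^p$. Jensen's trace inequality gives
\[
\|(I-\Pi_k)\Delta^{\otimes k}\|_p^p\le\mathrm{tr}\bigl[(I-\Pi_k)(\Delta^p)^{\otimes k}\bigr]\le \frac Cn\|\Delta\|_p^{pk}.
\]
Together with \eqref{eq:block} and \eqref{eq:nine}, this shows that $\Gamma_k$ for block $b$ differs from $Q_{0,b}^{\otimes k}$ by $o(n^{-k/p})$ in $\|\cdot\|_p$. Multiplying over the blocks, and using H\"older's inequality and \eqref{eq:Xi}, we obtain
\begin{equation}\label{eq:Gamma}
\|\Gamma_k(\sigma_t)-(\Xi/n)^{\otimes k}\|_2=o(n^{-k/2}).
\end{equation}

\subsection{Identification of the limit}

Define $\mathcal E_k$ by $\prod_x(1+z\,\Xi(x,\sigma(x)))=\sum_kz^k\mathcal E_k(\sigma)$, and put $w_k=(u^2+v^2)^k/k!$. In the Hilbert--Schmidt inner product, $k!\,\mathcal E_k(\sigma)=\langle\Xi^{\otimes k},H_kR(\sigma)^{\otimes k}\rangle$, and its level $k$ part is $\langle\Xi^{\otimes k},\Pi_kR(\sigma)^{\otimes k}\rangle$. By \eqref{eq:Gamma} and \eqref{eq:planch},
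\begin{equation}\label{eq:inner}
\langle f_{t,k},\mathcal E_k\rangle_{L^2}=\frac1{k!}\langle\Xi^{\otimes k},\Gamma_k(\sigma_t)\rangle\to w_k,\qquad \limsup_n W_k(t)\le w_k.
\end{equation}

Now let $\sigma$ be uniform, let $\Fix$ be its number of fixed points, and let $\Phi=n^{-1/2}\sum_x\varphi(x)\psi(\sigma(x))$. Since $\varphi$ and $\psi$ are bounded and standardized, $\Phi$ is asymptotically standard normal \cite{hoeffding}. Conditioning on $j$ given fixed points can be realized by at most $j$ transpositions, which change $\Phi$ by $O(n^{-1/2})$. The method of factorial moments therefore shows that $(\Fix,\Phi)$ converges in law to a pair $(X,Z)$ of independent $\Poi(1)$ and $\mathcal N(0,1)$ variables. Every moment of $\Fix$ is bounded in $n$, and so is every moment of $\Phi$, by Azuma's inequality.

The power sums $\sum_x\Xi(x,\sigma(x))^j$ thus have bounded moments. They converge jointly in law to $u(X-1)+vZ$ for $j=1$, to $u^2X+v^2$ for $j=2$, and to $u^jX$ for $j\ge3$. By Newton's identities, the $\mathcal E_k$ converge jointly, with all moments, to the Taylor coefficients $L_k$ of
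\[
L(z)=(1+zu)^Xe^{-zu}\,e^{zvZ-z^2v^2/2}.
\]
Since $\E[L(z)L(z')]=e^{zz'(u^2+v^2)}$, the $L_k$ are orthogonal and $\E L_k^2=w_k$. Hence $\|\mathcal E_k\|_{L^2}^2\to w_k$, and \eqref{eq:inner} gives $\|f_{t,k}-\mathcal E_k\|_{L^2}\to0$. By \eqref{eq:tail}, we conclude that $d_N(t)\to\frac12\E|L(1)-1|$. This is the stated limit, because $L(1)$ is the likelihood ratio of the two laws in the theorem.

\section{Proof of Theorem \ref{thm:tuning}}\label{app:tuning}

In view of Corollary \ref{cor:equi}(a), it suffices to prove $2\gamma\ge\Lambda$ for $a(w)=1/(w+w_0)$ and $\Lambda\ge3.6$, since $\Lambda_c>3.6$. Put $y=w+w_0$ and $b=e^\Lambda\ge36$.

The differential equation in \eqref{eq:string} has the solution $ye^{zy}$. By reduction of order, the solution vanishing at $w=0$ is a multiple of $ye^{zy}\int_{w_0}^ye^{-2zs}s^{-2}\ud s$. Suppose that $2\gamma<\Lambda$. By Proposition \ref{prop:string} and the substitution $s=w_0x$, there are $\tau\in\R$ and $\theta\in(0,w_0\Lambda)$ such that
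\begin{equation}\label{eq:zero}
\int_1^bh(x)e^{\ii\tau(x-1)}\ud x=0,\qquad h(x)=x^{-2}e^{\theta(x-1)}.
\end{equation}

Let $\eta=1/3-\theta$, which is positive since $w_0\Lambda<1/3$. The function $h'+\eta h=(1/3-2/x)h$ is negative for $x<6$ and positive for $x>6$. Multiplying \eqref{eq:zero} by $\eta-\ii\tau$ and integrating by parts gives
\begin{align*}
0&=\Bigl|1-h(b)e^{\ii\tau(b-1)}+\int_1^b(h'+\eta h)e^{\ii\tau(x-1)}\ud x\Bigr|\\
&\ge1-h(b)-\int_1^b|h'+\eta h|\,\ud x
=2\bigl(h(6)-h(b)\bigr)+\eta\Bigl(\int_1^6h-\int_6^bh\Bigr).
\end{align*}
We have $h(6)\ge1/36\ge1/b\ge h(b)$ and $\int_1^6h\ge5/6$. It is therefore enough to show that $\int_6^bh<5/6$.

Bound $\theta$ by $w_0\Lambda$ and expand the exponential. Using $w_0(b-1)=1$, we get
\[
\int_6^bh\le\frac16+w_0\Bigl(\Lambda(\Lambda-\log6)+\sum_{m\ge2}\frac{\Lambda^m}{m!\,(m-1)}\Bigr).
\]
We need the bracket to be less than $\frac2{3w_0}=\frac23\sum_{m\ge1}\Lambda^m/m!$. After discarding the positive terms with $m\ge7$, the difference is at least
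\[
\Lambda\Bigl(\frac23+\log6-\frac{7\Lambda}6+\frac{\Lambda^2}{36}+\frac{\Lambda^3}{72}+\frac{\Lambda^4}{288}+\frac{7\Lambda^5}{10800}\Bigr).
\]
The polynomial in parentheses is convex for $\Lambda>0$. At $\Lambda=3.6$ its value exceeds $0.24$ and its derivative exceeds $0.76$, so it is positive for all $\Lambda\ge3.6$. This contradicts \eqref{eq:zero} and proves the theorem.

\end{document}
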